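# Empirical Likelihood Mislocates Change Points in Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximizer of the empirical likelihood ratio is commonly proposed as a nonparametric estimator of a change point. We study it in AR(p) models with an intercept, for changes that alter the mean of the series. The fit under the hypothesis of no change is shown to converge to a unit root, so that the ratio is governed by sample extremes. For Gaussian innovations and almost all coefficients, the location error is $n^{\gamma+o_p(1)}$ with an exact exponent $\gamma$, which can be arbitrarily close to one. For Student $t$ innovations with finite variance the estimator is inconsistent, whatever the degrees of freedom. For a level shift in an AR(1) model, its limit law then depends on neither the location nor the size of the shift. Bounding the likelihood weights restores an $O_p(1)$ error under a finite variance alone.

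## 1 Introduction

Since the work of Page (1954), change point analysis has had two tasks: to decide whether a change has occurred, and to say where. For a change of fixed size, likelihood and least squares methods find the location with an error of $O_p(1)$ observations; see Hinkley (1970), Bai (1997) and Csörgő and Horváth (1997). Davis et al. (1995) treated the Gaussian likelihood ratio test for autoregressions.

The empirical likelihood (EL) of Owen (1988, 2001) is meant to give the benefits of a likelihood without a model for the errors. Chuang and Chan (2002) developed it for autoregressions. Zou et al. (2007) applied it to a change in the mean of independent data and reported consistency of the change point estimator, which Shen (2013) also studied. Liu et al. (2008) and Ciuperca and Salloum (2015) considered regression, and Baragona et al. (2013) considered breaks in time series. Akashi et al. (2018) obtained a consistent test for autoregressions from self-weighted sign functions.

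Piyadi Gamage and Ning (2017) proposed a maximally selected EL ratio for a zero-mean AR(p) model. Their Theorems 2 and 3 assert that it grows linearly under a change and that its maximizer is consistent. Both assume that
$$\sup_\lambda E\log\{1+\lambda'x(x'\delta+e)\}>0,$$
where $x$ is the regressor, $e$ the innovation and $\delta$ the change. If $e$ is unbounded in both directions, the argument of the logarithm is negative with positive probability for every $\lambda\ne0$. The assumption therefore excludes normal and Student innovations, and leaves open whether EL locates a change in these cases.

We answer this question for the least squares estimating equations with an intercept, when the change alters the mean. EL can move an autoregressive coefficient cheaply, by putting weight on one large product of observations. Moving a mean costs more. The two segments are therefore reconciled by a unit root, which removes the mean from the problem. What remains of the criterion is driven by extremes.

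The closest earlier results concern one sample of independent data. Schennach (2007) showed that EL parameter estimators can lose root-$n$ consistency under misspecification with unbounded estimating functions. Ghosh and Chaudhuri (2019) showed that, for one biased light-tailed equation, the log ratio has the order of $n$ divided by the sample maximum. Neither treats a change point. Perron (1990) showed that a level shift biases least squares toward a unit root. For EL the attraction turns out to be complete, however small the shift.

Section 2 gives the model and Section 3 the estimator. The results are stated in Section 4, evaluated for AR(1) models in Section 5 and discussed in Section 6. The Appendix contains the proofs.

## 2 Changepoint Problem in AR(p) Model with an Intercept

Let $U_t=(X_{t-1},\dots,X_{t-p})'$, $W_t=(1,U_t')'$ and $Y_t=(X_t,U_t')'$. We observe $Y_1,\dots,Y_n$ from
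$$X_t=\begin{cases}\mu_1+\phi_1'U_t+\epsilon_t,& t\le k_0,\\ \mu_2+\phi_2'U_t+\epsilon_t,& t>k_0,\end{cases}$$
where $k_0=\lfloor n\tau\rfloor$ and $0<\tau<1$. Both regimes are causal, and the series is stationary up to time $k_0$. The $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

Write $\beta_j=(\mu_j,\phi_j')'$ and let $\mathbf 1$ be a vector of ones. The stationary mean of regime $j$ is $m_j=\mu_j/(1-\mathbf 1'\phi_j)$. Theorems 1–3 assume $m_1\ne m_2$, which excludes only a hypersurface of parameters. They concern two classes of innovations.

**(G)** $\epsilon_t$ is normal. We put $a_n=(\log n)^{1/2}$ and $A_n=\log n$.

**(P)** For some $\alpha>2$ and $c_0>0$, both $x^\alpha P(\epsilon_t>x)$ and $x^\alpha P(\epsilon_t<-x)$ tend to $c_0$ as $x\to\infty$. We put $a_n=n^{1/\alpha}$ and $A_n=(n\log n)^{1/\alpha}$.

Class (P) contains every Student distribution with finite variance. In both classes $a_n$ is the size of the largest observation, $A_n$ is the size of the largest product of neighbouring innovations, and $a_n/A_n\to0$. Under (P) this separation of scales is known from Davis and Resnick (1986).

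## 3 Empirical Likelihood for the AR(p) Changepoint Model

For $\beta=(\mu,\phi')'$ let $e_t(\beta)=X_t-\beta'W_t$ and $g_t(\beta)=W_te_t(\beta)$. For an interval $I$ of indices, define
$$\ell_I(\beta)=-\sup\Big\{\sum_{t\in I}\log(|I|p_t):\ p_t>0,\ \sum_{t\in I}p_t=1,\ \sum_{t\in I}p_tg_t(\beta)=0\Big\}.$$
Lagrange duality gives
$$\ell_I(\beta)=\sup_\theta\sum_{t\in I}\log\{1+\theta'g_t(\beta)\},\tag{1}$$
with $\log x=-\infty$ for $x\le0$. Put
$$\mathcal L_k(\beta)=\ell_{[1,k]}(\beta)+\ell_{(k,n]}(\beta),\qquad L_k=\inf_\beta\mathcal L_k(\beta).$$
If the two segments may have different parameters, their least squares estimates make both terms zero. The EL ratio for a change at $k$ therefore satisfies $-2\log\Lambda_k=2L_k$.

We use the trimming of Piyadi Gamage and Ning (2017),
$$Z_n^*=\max\{2L_k:\ 2\lfloor\sqrt n\rfloor\le k\le n-2\lfloor\sqrt n\rfloor\},$$
and let $\hat k$ be the smallest maximizer. A *null fit* $\tilde\beta_k=(\tilde\mu_k,\tilde\phi_k')'$ is any point with $\mathcal L_k(\tilde\beta_k)\le L_k+1$.

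## 4 Main Results

**Theorem 1.** *Let $p\ge1$ and $m_1\neq m_2$, and assume (G) or (P). For each $\eta\in(0,1/2)$, uniformly in $\eta n\le k\le(1-\eta)n$,*
$$L_k=O_p(n/A_n),\qquad |\tilde\mu_k|+|1-\mathbf 1'\tilde\phi_k|=O_p(a_n/A_n)=o_p(1).$$

To state the Gaussian result, let $\sigma^2\Gamma_j$ and $\sigma^2\Sigma_j$ be the stationary covariance matrices of $U_t$ and $Y_t$ in regime $j$. Let $h(u)=u(u+\sqrt{1+u^2})$. For $\phi$ with $\mathbf 1'\phi=1$, put
$$d_j=\phi_j-\phi,\qquad u_j=(d_j'\Gamma_jd_j)^{1/2}>0,\qquad \lambda_j=h(u_j)d_j/u_j^2,$$
$$N_j(\lambda)=\{(1+u_j^2)\lambda'\Gamma_j\lambda\}^{1/2}-\lambda'\Gamma_jd_j .$$
The function $\tau h(u_1)+(1-\tau)h(u_2)$ is strictly convex and coercive on $\{\mathbf 1'\phi=1\}$. Denote its minimizer by $\phi^*$ and its minimum by $c^*$. At $\phi=\phi^*$ define the right and left drifts
$$D_+=(\lambda_1-\lambda_2)'\Gamma_2d_2,\qquad D_-=(\lambda_2-\lambda_1)'\Gamma_1d_1 .$$
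For $0\le a\le1$ let
$$h_1^a(\phi)=\max\{\lambda'\Gamma_1d_1:\ N_1(\lambda)\le1,\ aN_2(\lambda)\le1\},$$
$$c_+(a)=\inf_{\mathbf 1'\phi=1}\{\tau h_1^a(\phi)+(1-\tau)h(u_2)\}.$$
The function $c_+$ is nonincreasing, and $c_+(0)=c^*$ by Lemma 3. Set $\gamma_+=\sup\{a:c_+(a)=c^*\}$ if $D_+>0$, and $\gamma_+=0$ if $D_+<0$. Define $\gamma_-$ from $D_-$ in the same way, interchanging the two regimes and the weights $\tau$ and $1-\tau$.

**Theorem 2.** *Let $p\ge1$ and $m_1\ne m_2$, and assume (G). Then $(\log n)Z_n^*/n\to2c^*$ in probability. If $D_+D_-\ne0$, then*
$$\frac{\log(1+|\hat k-k_0|)}{\log n}\longrightarrow\gamma=\max(\gamma_+,\gamma_-)\quad\text{in probability},$$
*and $P(\hat k>k_0)\to1$ when $\gamma_+>\gamma_-$. If $D_+>0$, then $\gamma_+$ is less than one and is at least the smallest eigenvalue of $\Sigma_2^{-1}\Sigma_1$. The symmetric statements hold for $\gamma_-$.*

**Remark 1.** The drifts are analytic on the connected set of causal pairs $(\phi_1,\phi_2)$, by the implicit function theorem. Take $\phi_1=0$ and $\phi_2=(0,\dots,0,r)'$. Then $\phi^*=\mathbf 1/p+O(r)$ and $u_2^2-u_1^2=-2r/p+O(r^2)$, which give
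$$D_\pm=\pm r\{1+(1+p)^{-1/2}\}/p+O(r^2).$$
Hence, for every $p$, $D_+D_-\neq0$ for almost all coefficients. By the eigenvalue bound, there are open sets of coefficients on which $\gamma$ is as close to one as we please.

For $p=1$ under (P), let $\phi(s)$ equal $\phi_1$ for $s\le\tau$ and $\phi_2$ for $s>\tau$. Let $\{(s_i,\xi_i)\}$ be a Poisson process on $[0,1]\times(0,\infty)$ with intensity
$$c_0^2\{1-|\phi(s)|^\alpha\}^{-1}ds\ \alpha y^{-\alpha-1}dy.$$
Put $S(s)=\sigma^2\int_0^s\{1+\phi(v)\}^{-1}dv$ and
$$\Psi(s)=\frac{S(s)}{\max_{s_i\le s}\xi_i}+\frac{S(1)-S(s)}{\max_{s_i>s}\xi_i},\qquad 0<s<1 .$$

**Theorem 3.** *Let $m_1\ne m_2$ and assume (P).*

*(i) If $p\ge1$, then $\liminf_nP(\hat k/n\notin[\eta,1-\eta])>0$ for every $\eta\in(0,1/2)$.*

*(ii) If $p=1$, then $\max\{\Psi(s-),\Psi(s)\}$ has an almost surely unique maximizer $T$. The law of $T$ has no atoms, and $\hat k/n\to T$ in distribution. If $\phi_1=\phi_2$, this law depends only on $\alpha$.*

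*(iii) Let $p\geq0$, and restrict the infimum in $L_k$ to a compact set that contains $\beta_1$ and on which $\mathbf 1'\phi<1$. Then $\hat k/n$ does not converge to $\tau$ in probability. For $p=0$ this also holds without the restriction.*

Part (iii) shows that excluding unit roots does not restore consistency. It also shows that no moment condition of finite order suffices for a change in the mean of independent data.

The failure comes from the pole of the logarithm in (1). Let $\rho(x)=\log(1+x)$ for $x\ge-1/2$, and continue $\rho$ by $\rho'(x)=3-e^{x+1/2}$ for $x<-1/2$. Then $\rho$ is strictly concave and continuously differentiable, with $0<\rho'<3$. Define $\mathcal L_k^\rho$, $L_k^\rho$ and $\hat k^\rho$ as before from
$$\ell_I^\rho(\beta)=\max_{|\theta|\le1}\sum_{t\in I}\rho\{\theta'g_t(\beta)\}.$$
By concavity, this equals $\ell_I(\beta)$ whenever the EL multiplier has norm at most one and no EL weight exceeds $2/|I|$. The device resembles the pseudo-logarithm of Owen (2001), but the threshold does not move with $n$.

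**Theorem 4.** *For every $p\ge0$, every $\beta_1\ne\beta_2$ and every innovation law with mean zero and variance in $(0,\infty)$, we have $\hat k^\rho-k_0=O_p(1)$.*

## 5 Application to AR(1) Models

For $p=1$ we have $\phi^*=1$, $\Gamma_jd_j=-1/(1+\phi_j)$ and $\lambda_j=-w(\phi_j)$, where
$$w(\phi)=1-\phi+\sqrt{2(1-\phi)} .$$
If $\phi_1<\phi_2$, then $D_+>0>D_-$ and $\gamma_+=1/N_2(\lambda_1)=w(\phi_2)/w(\phi_1)$. The other case is symmetric. So for Gaussian innovations with $m_1\ne m_2$ and $\phi_1\ne\phi_2$,
$$|\hat k-k_0|=n^{\gamma+o_p(1)},\qquad \gamma=\frac{w(\max(\phi_1,\phi_2))}{w(\min(\phi_1,\phi_2))}.$$
The estimator falls in the regime with the larger coefficient. The exponent involves neither $\tau$ nor the size of the shift in mean.

Piyadi Gamage and Ning (2017) simulate a change of coefficient from $0.1$ to $0.5$. Add any common nonzero intercept to that design. With normal innovations, $\hat k$ is late by $n^{\gamma+o_p(1)}$ observations, where $\gamma\approx0.669$. For a change from $0.4$ to $0.5$, $\gamma\approx0.885$. With their $t_4$ innovations, Theorem 3(ii) gives
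$$\lim_{\eta\to0}\lim_{n\to\infty}P(|\hat k/n-\tau|\le\eta)=0 .$$
In all these cases $\hat k^\rho$ has error $O_p(1)$.

## 6 Discussion

EL and least squares criteria agree to first order near the null hypothesis. The results above show that they can differ completely under a fixed change. This matters for binary segmentation, which splits the series at the maximizer: a misplaced split leaves the same change in one of the pieces.

The results are asymptotic. Since $a_n/A_n$ decreases only logarithmically, they need not describe small shifts at moderate sample sizes. Theorems 1–3 do not cover equal means. In particular, they do not cover the zero-mean statistic of Piyadi Gamage and Ning (2017), which also has equations for the mean and the variance. The Gaussian error rate when $D_+D_-=0$, as for a pure level shift, is also left open. Theorem 4 has no such restriction on the change.

## Appendix

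The letters $c$ and $C$ denote positive nonrandom constants. Expectation in the stationary regime $j$ is $E_j$, and
$$\bar e_j(\beta)=E_je_t(\beta)=(1-\mathbf 1'\phi)m_j-\mu .$$
Rescaling the data leaves $L_k$ unchanged, so we take $\sigma=1$ for Theorems 1–3. Call $\theta$ *admissible on $I$* if $1+\theta'g_t(\beta)\ge0$ for all $t\in I$. Since $\log(1+x)\le x$,
$$\ell_I(\beta)\le\sup\Big\{\theta'\sum_{t\in I}g_t(\beta):\ \theta\text{ admissible on }I\Big\}.\tag{A.1}$$

We realize $(X_{k_0+i})_{i\in\mathbb Z}$ as one process that does not depend on $n$. After $k_0$ it approaches the stationary solution of regime 2 geometrically fast. The following almost sure laws of large numbers are used without comment. Averages over $(k_0-l,k_0]$ and $(k_0,k_0+l]$ converge to the expectations $E_1$ and $E_2$ as $l\to\infty$. Sums of $X_t-m_j$ over these intervals are $O(l^{2/3})$, as follows by summing the model equation and applying the Marcinkiewicz–Zygmund law. Taking differences gives errors $o(n)$ and $O(n^{2/3})$ for the corresponding sums, uniformly over subintervals of $[1,n]$.

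Fix $\kappa>0$ and let $c_n\to0$. Uniformly over intervals $I$ and numbers $x_t\ge-1+\kappa$ with $|x_t|\le c_n(1+|Y_t|^2)$,
$$\sum_{t\in I}\log(1+x_t)=\sum_{t\in I}x_t+o(nc_n).\tag{A.2}$$
This follows from $|\log(1+x)-x|\le C\min(|x|,x^2)$ and $E_j|Y_t|^2<\infty$.

Under (G) or (P), a union bound gives
$$\max_{1\le t\le n}|Y_t|=O_p(a_n),\qquad\max_{1\le t\le n}|W_t\epsilon_t|=O_p(A_n).\tag{A.3}$$
Under (P) we use here that $P(|Y_t|>x)\le Cx^{-\alpha}$ and hence, by independence, $P(|W_t\epsilon_t|>x)\le Cx^{-\alpha}\log x$ for $x\geq2$.

**Lemma 1.** *Fix $R,Q,\eta>0$. The following hold almost surely for large $n$.*

*(a) Let $I$ lie in regime $j$, let $M\to\infty$, and suppose $M\ge\max_I|W_t\epsilon_t|$. Then, with $c$ independent of $R$,*
$$\inf_{|\beta-\beta_j|\ge R}\ell_I(\beta)\ge\{cR|I|-o(n)\}/M .$$

*(b) If $|\beta|\le R$ and $M\ge1+\max_I|Y_t|$, then $|\sum_Ie_t(\beta)|\le C\{M\ell_I(\beta)+n/M\}$.*

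*(c) Suppose that $m_1\ne m_2$, that the maxima in (A.3) are at most $Qa_n$ and $QA_n$, and that $\eta n\le k\le(1-\eta)n$. If $\mathcal L_k(\beta)\le Qn/A_n$, then $|\beta|\le C$ and $|\mu|+|1-\mathbf 1'\phi|\le Ca_n/A_n$.*

*Proof.* (a) Put $D=\beta_j-\beta$, $v=D/|D|$ and $\theta=Rv/(2M|D|)$. Then
$$\theta'g_t=\frac1{2M}\Big\{\frac R{|D|}v'W_t\epsilon_t+R(v'W_t)^2\Big\}\ge-\frac12 .$$
Apply (A.2) and use that $E_jW_tW_t'$ is positive definite.

(b) Take $\theta=(\pm c/M,0)'$, with $c$ so small that $|\theta'g_t|\le1/2$. Then use $\log(1+x)\ge x-x^2$.

(c) One of the two segments lies in a single regime, so (a) with a large $R$ bounds $\beta$. By (b), the average of $e_t(\beta)$ over each segment $I$ is $O(a_n/A_n)$. This average equals $(1-\mathbf 1'\phi)\bar m_I-\mu+O(n^{-1/3})$, where $\bar m_I$ is the average of the regime means over $I$. The two values of $\bar m_I$ differ by at least $\frac12\min(\tau,1-\tau)|m_1-m_2|$. Solving for $1-\mathbf 1'\phi$ and $\mu$ gives the claim. ∎

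Lemmas 2–4 assume (G). Write $b=\sqrt{\log n}$ and $K_j=\{y:y'\Sigma_j^{-1}y\le2\}$.

Within a regime, the conditional law of $Y_{t+l}$ given the past is normal. Its total variation distance from the stationary law is at most $C\varrho^l(1+|Y_t|)$ for some $\varrho<1$. Stretches of $(Y_t)$ separated by gaps of length $\lfloor\log^2n\rfloor$ can therefore be coupled with independent stretches that start in stationarity. The coupling fails with probability $o(1)$.

The next lemma is a version of the classical limit set of a normal sample; see Fisher (1969).

**Lemma 2.** *Let $I$ be a nonrandom interval in regime $j$ with $|I|=n^{a+o(1)}$, where $0<a\le1$. Then $\{Y_t/b:t\in I\}\to\sqrt a\,K_j$ in Hausdorff distance, in probability.*

*Proof.* In stationarity, $P(Y_t/b\notin\sqrt{a'}K_j)=n^{-a'+o(1)}$. A union bound with $a'>a$ gives one inclusion. A fixed ball centred in the interior of $\sqrt aK_j$ contains $Y_t/b$ with probability at least $n^{-a+\kappa}$ for some $\kappa>0$. By the coupling, one of the indices spaced $\log^2n$ apart hits this ball with probability tending to one. A finite covering completes the proof. ∎

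Our conclusions under (G) concern convergence in probability. We may therefore pass to subsequences along which countably many such statements hold almost surely, and fix a sample point. We do so for Lemma 2, applied to the two regimes, their subintervals with rational endpoints on the scale $n$, the first and last $\lfloor\sqrt n\rfloor$ indices, and the intervals between $k_0$ and $k_0\pm n^a$ for rational $a$. By monotonicity, the conclusion then holds for $(k_0,k]$ along any sequence with $\log(1+k-k_0)/\log n\to a>0$. For $a=0$ the scaled points shrink to the origin.

We treat $k\ge k_0$ only. The laws of large numbers, the coupling and Lemma 2 hold on both sides of $k_0$, so the case $k\le k_0$ is symmetric.

Under (G), write $\theta=(\nu/b,\lambda'/b^2)'$ and call $(\nu,\lambda)$ the *scaled multiplier*. For given $\phi$ and a set $K\subset\mathbb R\times\mathbb R^p$, let
$$F(K)=\{(\nu,\lambda):\ 1+(x-\phi'v)(\nu+\lambda'v)\ge0\text{ for all }(x,v)\in K\}.$$

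**Lemma 3.** *Let $k_0\le k\le n-2\lfloor\sqrt n\rfloor$. Suppose that, along a subsequence,*
$$k/n\to s,\qquad \frac{\log(1+k-k_0)}{\log n}\to a,\qquad\phi^{(n)}\to\phi,\qquad b\,\bar e_j(\beta^{(n)})\to q_j\in\mathbb R\quad(j=1,2).$$
*Then $\mathbf 1'\phi=1$. Put $G_j(\nu,\lambda)=\nu q_j-\frac12(1+u_j^2)\nu^2+\lambda'\Gamma_jd_j$.*

*(a) We have*
$$\frac{b^2}n\ell_{[1,k]}(\beta^{(n)})\to\max_{F(K_1\cup\sqrt aK_2)}\{\tau G_1+(s-\tau)G_2\},\qquad\frac{b^2}n\ell_{(k,n]}(\beta^{(n)})\to(1-s)\max_{F(K_2)}G_2 .$$
*The maximizing scaled multipliers are bounded. If $s<1$, their limit points attain these maxima.*

*(b) Let $H_1^a=\max_{F(K_1\cup\sqrt aK_2)}G_1$ and $H_j=\max_{F(K_j)}G_j$. Then $h_1^0(\phi)=h(u_1)$. Also $H_1^a\ge h_1^a(\phi)$ and $H_j\ge h(u_j)$, with equality if $q_1=q_2=0$. Whenever $H_j=h(u_j)$, the only maximizer for $H_j$ is $(0,\lambda_j)$.*

*Proof.* Since $\bar e_j(\beta^{(n)})\to0$ for both $j$ and $m_1\ne m_2$, we have $\mathbf 1'\phi=1$ and $\mu^{(n)}\to0$.

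(a) Put $x_t=\theta'g_t=(e_t/b)(\nu+\lambda'U_t/b)$. The scaled points of the first segment converge to $K=K_1\cup\sqrt aK_2$. Those of the second converge to $K=K_2$ if $s<1$, and in every case they become dense in $K_2/\sqrt2$.

Admissible scaled multipliers are bounded. Otherwise, normalization would give $(\nu,\lambda)\ne0$ with $(x-\phi'v)(\nu+\lambda'v)\ge0$ near the origin, which is impossible. Their limit points lie in $F(K)$. Conversely, each point of $(1-\kappa)F(K)$ eventually gives $x_t\ge-1+\kappa/2$ throughout the segment.

Now $\log(1+x)\le x-x^2/2+x^3/3$ for all $x>-1$, and $\log(1+x)\ge x-x^2/2-C|x|^3$ for $x\ge-1+\kappa/2$. Uniformly over bounded scaled multipliers and intervals $I$ in regime $j$,
$$\sum_{I}(x_t-x_t^2/2)=\frac{|I|}{b^2}G_j(\nu,\lambda)+o(n/b^2),\qquad\sum_I|x_t|^3=O(n/b^3).$$
Letting $\kappa\to0$ proves (a).

(b) The minimum of $(x-\phi'v)\lambda'v$ over $K_j$ equals
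$$\operatorname{Cov}_j(e_t,\lambda'U_t)-\{\operatorname{Var}_j(e_t)\operatorname{Var}_j(\lambda'U_t)\}^{1/2}=-N_j(\lambda).$$
Hence $(0,\lambda)\in F(\sqrt aK_j)$ if and only if $aN_j(\lambda)\le1$. The Cauchy–Schwarz inequality gives $\lambda'\Gamma_jd_j\le h(u_j)N_j(\lambda)$, with equality only for nonnegative multiples of $d_j$. So $\lambda_j$ is the unique maximizer of $\lambda'\Gamma_jd_j$ on $\{N_j\le1\}$, with value $h(u_j)$. Taking $\nu=0$ gives the inequalities.

The sets $K$ are symmetric, so each $F(K)$ is convex and invariant under $\nu\mapsto-\nu$. This gives equality when $q_j=0$. Finally, $G_j$ is strictly concave in $\nu$, so all maximizers have the same $\nu$. If $H_j=h(u_j)$, this value is zero, and then $\lambda=\lambda_j$. ∎

The next lemma shows that moving the split a short distance does not remove an influential extreme. Counting active constraints by Helly's theorem and exchangeability is an idea from scenario optimization (Calafiore and Campi, 2005).

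**Lemma 4.** *Let $0<\kappa<1$ and $\eta_n\to0$. With probability tending to one there is $\beta^{(n)}$, with $|\beta^{(n)}|\le C$, such that for all $k_0\le k\le k_0+\eta_nn$,*
$$\mathcal L_k(\beta^{(n)})\le L_{k_0}+n^\kappa+\sum_{k_0<t\le k}\{(\theta_{1k}-\theta_{2k})'g_t+C(\theta_{2k}'g_t)^2\}.\tag{A.4}$$
*Here $g_t=g_t(\beta^{(n)})$, and $\theta_{1k},\theta_{2k}$ are the maximizers in (1) for $[1,k]$ and $(k,n]$.*

*Proof.* Unless another probability is given, the statements below hold with probability tending to one. Lemma 3 at $(0,\phi^*)$ gives $L_{k_0}\le(c^*+1)n/b^2$. By Lemma 1(a), the infimum defining $L_{k_0}$ can be restricted to $|\beta|\le R$ for a fixed $R$.

Fix $r\geq2$. Divide $(k_0,n]$ into blocks $I_1,\dots,I_r$ of equal length, each preceded by a gap of length $\lfloor\log^2n\rfloor$, so that $O(\log^2n)$ indices are omitted. Call $t>k_0$ *exceptional* if $Y_t/b\notin\sqrt{1-\kappa/4}\,K_2$. By the tail bound in the proof of Lemma 2, at most $n^{\kappa/3}$ indices are exceptional, and no omitted index is.

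Let $|\beta|\le R$ and let $\theta$ be admissible on one block. As in Lemma 3, the scaled multiplier is bounded, so $|\theta'g_t|\le C$ for all $t$, and its limit points lie in $F(K_2)$. At a point $(x,v)\in\sqrt{1-\kappa/4}\,K_2$, we can multiply $x-\phi'v$ by a fixed factor $1+c$, keeping $v$ unchanged, without leaving $K_2$. It follows that $\theta'g_t\ge-1+\omega$ at every nonexceptional $t>k_0$, where $\omega\in(0,1)$ does not depend on $r$.

Let $\psi(x)=\log(1+x)$ for $x\ge-1+\omega$, and continue $\psi$ by its tangent to the left. Then $\psi$ is concave, $\psi(x)\ge\log(1+x)$ and $\psi(x)\ge x-Cx^2$. For $A\subset\{1,\dots,r\}$ put
$$f_\beta(\theta)=\ell_{[1,k_0]}(\beta)+\sum_{t\in I_1\cup\dots\cup I_r}\psi\{\theta'g_t(\beta)\},$$
$$\mathcal R(A)=\inf_{|\beta|\le R}\ \sup\{f_\beta(\theta):\theta\text{ admissible on }I_i\text{ for all }i\in A\}.$$
Write $\mathcal R=\mathcal R(\{1,\dots,r\})$.

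If $\theta$ is admissible on all blocks, use $(1-1/n)\theta$ in (1) for $(k_0,n]$. Compared with $f_\beta(\theta)$, each exceptional term loses $O(\log n)$, each omitted term loses $O(1)$, and each other term loses $O(1/n)$. Hence
$$\mathcal R\le L_{k_0}+n^{\kappa/2}.$$

Choose $\beta$ at which the supremum defining $\mathcal R$ is at most $\mathcal R+1$. The convex set $\{\theta:f_\beta(\theta)>\mathcal R+1\}$ misses the intersection of the $r$ admissible sets, all of which contain the origin. By Helly's theorem in $\mathbb R^{p+1}$, it already misses the intersection of at most $p+1$ of them. Thus
$$\mathcal R(\{1,\dots,r\}\setminus\{i\})\le\mathcal R+1$$
for all but at most $p+1$ values of $i$. This count holds for any data.

After coupling, the blocks are i.i.d. and independent of the first segment. By exchangeability, the inequality holds for $i=1$ with probability at least $1-(p+1)/r-o(1)$. On that event there is $\beta^{(n)}$ with
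$$\ell_{[1,k_0]}(\beta^{(n)})+\sum_{k_0<t\le n}\psi(\theta'g_t)\le L_{k_0}+n^\kappa$$
for every $\theta$ admissible on $I_2\cup\dots\cup I_r$. For large $n$ this includes $\theta_{2k}$. Combine it with
$$\ell_{[1,k]}(\beta^{(n)})\le\ell_{[1,k_0]}(\beta^{(n)})+\sum_{k_0<t\le k}\theta_{1k}'g_t,\qquad\ell_{(k,n]}(\beta^{(n)})\le\sum_{k<t\le n}\psi(\theta_{2k}'g_t)$$
to obtain (A.4). Since $r$ is arbitrary, the probability tends to one. ∎

Under (P) we write $\theta=(\nu,\lambda')'$, without scaling.

**Lemma 5.** *Assume (P) and $p\geq1$, and fix $R$. Let $J$ be an interval in one regime, let $|J|$ and $x$ be sufficiently large, and put $q=|J|x^{-\alpha}\log x$. There are events $E(J,x)$ and $E'(J,x)$, the first determined by $(\epsilon_t)_{t\in J}$, with*
$$P\{E(J,x)\}\ge(1-e^{-cq})^{4p},\qquad P\{E'(J,x)\}\le Cqx^{-1/4}.$$
*On $E(J,x)\setminus E'(J,x)$, every $\theta$ that is admissible on $J$ at some $|\beta|\le R$ satisfies $|\nu|\le1$ and $|\lambda|\le C/x$.*

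*Proof.* For $1\le i\le p$, call a pair $(t-i,t)$ in $J$ *large* if
$$x^{1/4}\le|\epsilon_{t-i}|\le x^{1/3},\qquad x\le|\epsilon_{t-i}\epsilon_t|\le2x .$$
The lag and the two signs give $4p$ types. Conditioning on $\epsilon_{t-i}$ shows that each type has probability of exact order $x^{-\alpha}\log x$. Let $E$ be the event that all types occur. Reserving $c|J|$ pairs for each type, all disjoint, gives the first bound.

Write $U_t=v_i\epsilon_{t-i}+r_{t,i}$, where $r_{t,i}$ is independent of $(\epsilon_{t-i},\epsilon_t)$ and has bounded second moment. The vectors $v_1,\dots,v_p$ form a triangular basis. Let $E'$ be the event that $|r_{t,i}|>x^{1/8}$ at some large pair. Chebyshev's inequality gives the second bound.

Off $E'$, every large pair has $|\epsilon_t|\ge x^{2/3}$ and, uniformly as $x\to\infty$,
$$e_t=\epsilon_t\{1+o(1)\},\qquad U_te_t=\epsilon_{t-i}\epsilon_t\{v_i+o(1)\}.$$
Given $\theta$, choose $i$ with $|\lambda'v_i|\ge c|\lambda|$. Choose the signs so that $\nu\epsilon_t\le0$ and $\epsilon_{t-i}\epsilon_t\lambda'v_i\le0$. Admissibility at such a pair gives $|\nu|x^{2/3}+c|\lambda|x\le2$. ∎

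Let $\beta^0=(0,1,0,\dots,0)'$. The residuals $e_t(\beta^0)=X_t-X_{t-1}$ telescope. On $E(J,x)\setminus E'(J,x)$, (A.1) therefore gives, for all intervals $I\supset J$,
$$\ell_I(\beta^0)\le2\max_t|Y_t|+\frac Cx\sum_{t\in I}|Y_t|^2.\tag{A.5}$$
The first term is $o_p(n/A_n)$, because $\alpha>2$.

**Proof of Theorem 1.** Under (G), apply Lemma 3 with $\beta^{(n)}=(0,\phi^*)$, for which $q_1=q_2=0$. The sum of the two limits is at most $c^*$ for every $s$ and $a$. Hence
$$Z_n^*/2\le\{c^*+o_p(1)\}n/b^2.\tag{A.6}$$
Under (P), we may assume $\eta<\min(\tau,1-\tau)$. Apply (A.5) with $J$ equal to the first or the last $\lfloor\eta n\rfloor$ indices and $x=\delta A_n$. Then $q$ is of order $\delta^{-\alpha}$, so the required events have probability near one for small $\delta$. Thus $L_k=O_p(n/A_n)$ uniformly in both cases. The assertion on $\tilde\beta_k$ follows from (A.3) and Lemma 1(c). ∎

**Proof of Theorem 2.**

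*Step 1: the statistic, and consistency.* Call a sequence $\beta^{(n)}$ *optimal* if $\mathcal L_{k_0}(\beta^{(n)})\le\{c^*+o(1)\}n/b^2$. By Lemma 1(c), the hypotheses of Lemma 3 hold along subsequences of such a sequence. That lemma gives $\tau H_1+(1-\tau)H_2\le c^*$. By part (b) and the definition of $c^*$,
$$\phi=\phi^*,\qquad H_1=h(u_1),\qquad H_2=h(u_2).\tag{A.7}$$
The null fit at $k_0$ is optimal by (A.6). Hence $b^2L_{k_0}/n\to c^*$, which together with (A.6) proves the first assertion.

Now let $D_+D_-\ne0$, so that $\lambda_1\ne\lambda_2$ at $\phi^*$. If $k/n\to s>\tau$, Lemma 3 at $(0,\phi^*)$ gives
$$\limsup\frac{b^2}nL_k\le\max_{F(K_1\cup K_2)}\{\tau G_1+(s-\tau)G_2\}+(1-s)h(u_2)<c^* .$$
The inequality is strict because the unique maximizers for $H_1$ and $H_2$ differ. The same holds for $s<\tau$. We can therefore choose nonrandom $\eta_n\to0$, with $\eta_n\ge1/\log n$, such that $P(|\hat k-k_0|\le\eta_nn)\to1$. We use Lemma 4 with this $\eta_n$ and rational $\kappa$. Taking $k=k_0$ in (A.4) shows that its sequence $\beta^{(n)}$ is optimal.

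We shall also use the following consequence of the laws of large numbers. Suppose $l\ge n^a$ with $a>0$, $\phi^{(n)}\to\phi^*$ and $\bar e_2(\beta^{(n)})=O(1/b)$. If the scaled multiplier of $\theta$ tends to $(0,\lambda)$, then
$$\sum_{k_0<t\le k_0+l}\theta'g_t=\{\lambda'\Gamma_2d_2+o(1)\}\frac l{b^2},\qquad\sum_{k_0<t\le k_0+l}(\theta'g_t)^2=o(l/b^2).\tag{A.8}$$

*Step 2: properties of $\gamma_+$ when $D_+>0$.* If $\Sigma_1-a\Sigma_2$ is positive semidefinite, then $\sqrt aK_2\subset K_1$, and so $c_+(a)=c^*$.

Next let $0<a<a'<\gamma_+$, and suppose that $\tau h_1^a(\phi)+(1-\tau)h(u_2)\le c^*$. Since $c_+(a')=c^*$, we have $h_1^{a'}(\phi)=h_1^a(\phi)$. A maximizer for $h_1^{a'}$ is then a maximizer for $h_1^a$ at which the constraint $aN_2\le1$ is slack. By convexity that constraint can be dropped. Consequently
$$\phi=\phi^*,\qquad h_1^a(\phi^*)=h(u_1),\qquad aN_2(\lambda_1)<1.\tag{A.9}$$
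The hypothesis holds at $\phi^*$. Moreover, $D_+>0$ means $\lambda_1'\Gamma_2d_2>h(u_2)$, which forces $N_2(\lambda_1)>1$. Hence $\gamma_+\le1/N_2(\lambda_1)<1$. Both stated bounds on $\gamma_+$ follow.

*Step 3: for $\gamma_+<a<1$, eventually $L_k<L_{k_0}$ whenever $n^a\le k-k_0\le\eta_nn$.* Suppose this fails along a subsequence, on which $\log(k-k_0)/\log n\to a'\ge a$.

If $D_+>0$, choose $\phi$ with $\mathbf 1'\phi=1$ and $\tau h_1^a(\phi)+(1-\tau)h(u_2)<c^*$. Lemma 3 at $(0,\phi)$ gives $\limsup b^2L_k/n<c^*$, a contradiction.

If $D_+<0$, take $\beta^{(n)}$ from Lemma 4 with $\kappa<a$. It satisfies (A.7) along a further subsequence. Since $\mathcal L_k(\beta^{(n)})\ge L_k\ge L_{k_0}$, Lemma 3 gives $\tau H_1^{a'}+(1-\tau)H_2\ge c^*$, so $H_1^{a'}=H_1$. Every maximizer for $H_1^{a'}$ is thus a maximizer for $H_1$. The scaled multipliers of $\theta_{1k}$ and $\theta_{2k}$ therefore tend to $(0,\lambda_1)$ and $(0,\lambda_2)$. By (A.4) and (A.8),
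$$L_k-L_{k_0}\le n^\kappa+\{D_++o(1)\}(k-k_0)/b^2<0,$$
again a contradiction.

*Step 4: if $0<a<\gamma_+$ and $k=k_0+\lceil n^a\rceil$, then eventually $L_k\ge L_{k_0}+cn^a/b^2$.* Here $D_+>0$. Let $\beta^{(n)}=\tilde\beta_k$. By (A.6), Lemma 1(c) and Lemma 3, along subsequences,
$$\tau h_1^a(\phi)+(1-\tau)h(u_2)\le\tau H_1^a+(1-\tau)H_2\le c^*.$$
So (A.9) holds, $H_1^a=h(u_1)$ and $H_2=h(u_2)$.

The point $(0,\lambda_1)$ attains $H_1^a$, and by (A.9) it is interior to $F(\sqrt aK_2)$. By concavity it also attains $H_1$, so $H_1=h(u_1)$. Let $\theta_1$ and $\theta_2$ be the maximizers in (1) at $\beta^{(n)}$ for $[1,k_0]$ and $(k_0,n]$. By Lemma 3 their scaled multipliers tend to $(0,\lambda_1)$ and $(0,\lambda_2)$. By Lemma 2,
$$\min_{k_0<t\le k}\theta_1'g_t\ge-aN_2(\lambda_1)-o(1),$$
which stays away from $-1$. Use $\theta_1$ on $[1,k]$ and $\theta_2$ on $(k,n]$ in (1). By (A.8),
$$\begin{aligned}L_k+1&\ge\mathcal L_{k_0}(\beta^{(n)})+\sum_{k_0<t\le k}\{\log(1+\theta_1'g_t)-\log(1+\theta_2'g_t)\}\\&\ge L_{k_0}+\sum_{k_0<t\le k}\{(\theta_1-\theta_2)'g_t-C(\theta_1'g_t)^2\}\\&=L_{k_0}+\{D_++o(1)\}n^a/b^2 .\end{aligned}$$

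*Step 5: conclusion.* Step 3 and its left-hand version give $-n^{\gamma_-+\delta}<\hat k-k_0<n^{\gamma_++\delta}$ eventually, for every $\delta>0$. This proves the limit when $\gamma=0$.

Otherwise take rationals $0<a'<a<\gamma$. The summands in (A.4) are bounded. So (A.4) with $\kappa=a'$ and its left-hand version give $L_k\le L_{k_0}+Cn^{a'}$ for $|k-k_0|\le n^{a'}$. Step 4, or its left-hand version, supplies a larger value of $L_k$. Hence $|\hat k-k_0|>n^{a'}$ eventually. This proves the limit and the statement on the sign. ∎

**Proof of Theorem 3.**

*Part (i).* We may take $\eta<\min(\tau,1-\tau)$. Put $k_1=\lfloor\eta n/2\rfloor$, $J_1=(k_1,\eta n]$ and $J_2=((1-\eta)n,n]$. Choose $C_0$ so that
$$E_0=\Big\{\max_{1\le t\le k_1}|W_t\epsilon_t|\le C_0A_n\Big\}$$
has probability at least $1/2$. For fixed $Q$, the events $E_0$, $E(J_1,QA_n)$ and $E(J_2,QA_n)$ are independent. By Lemma 5, their intersection has probability bounded away from zero. We work on it, discarding events of probability $o(1)$.

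By (A.5), $L_k\le Cn/(QA_n)$ for all $\eta n\le k\le(1-\eta)n$, with $C$ independent of $Q$.

On the other hand, $\bar e_1(\beta_1)=0\ne\bar e_2(\beta_1)$. For a small fixed $R$ we therefore have $|\sum_{t>k_1}e_t(\beta)|\ge cn$ whenever $|\beta-\beta_1|\le R$. On this ball, Lemma 1(b) and (A.3) show that $A_n\ell_{(k_1,n]}(\beta)/n\to\infty$ uniformly, in probability. Outside it, Lemma 1(a) gives $\ell_{[1,k_1]}(\beta)\ge cn/A_n$, with $c$ independent of $Q$. For large $Q$, $L_{k_1}$ thus exceeds every $L_k$ with $k/n\in[\eta,1-\eta]$.

*Part (ii), Step 1: extremes.* Let $V_t=U_t(X_t-U_t)$, $r=\{1-\max(\phi_1,\phi_2)\}/2$, $V_t^+=V_t+r(U_t^2+|U_t|)$ and $B_n=A_n^{1/2}/\log n$. Fix $y>0$. In regime $j$,
$$V_t=U_t\{\epsilon_t+\mu_j-(1-\phi_j)U_t\}.$$
Given the past, the probability that $V_t^+>yA_n$ is therefore at most
$$C\min\{(|U_t|/A_n)^\alpha,|U_t|^{-\alpha}\}\le CA_n^{-\alpha/2}.$$
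By the first bound, the expected number of such $t$ with $|U_t|\notin[\log n,B_n]$ is $O(\log\log n/\log n)$. Hence
$$P(V_t^+>yA_n\text{ implies }\log n\le|U_t|\le B_n,\text{ for all }t\le n)\to1.\tag{A.10}$$

On $|U_t|\le B_n$, the conditional probability that $V_t>yA_n$ is $\{c_0+o(1)\}|U_t|^\alpha/(yA_n)^\alpha$, uniformly. The stationary tail is $P(|U_t|>x)\sim2c_0(1-|\phi_j|^\alpha)^{-1}x^{-\alpha}$ (Resnick, 1987, Section 4.5). Therefore
$$E_j\min(|U_t|,B_n)^\alpha\sim c_0(1-|\phi_j|^\alpha)^{-1}\log n,$$
and the part with $|U_t|>B_n$ contributes $O(1)$.

Truncate the moving average expansion of $U_t$ at lag $\lfloor\log^2n\rfloor$, and omit that many indices after $k_0$. This changes sums of $\min(|U_t|,B_n)^\alpha$ by $o(n)$ in mean. The truncated sums have variance $O(n^{3/2}\log^4n)$, because $B_n^\alpha\le(n\log n)^{1/2}$. It follows that
$$\sum_{t\le ns}P(V_t>yA_n\mid\text{past})\longrightarrow y^{-\alpha}\int_0^s\frac{c_0^2\,dv}{1-|\phi(v)|^\alpha}\quad\text{in probability.}$$

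Convergence of these sums for all $s$ and $y$, with uniformly negligible terms, implies that the points $(t/n,V_t/A_n)$ converge on $[0,1]\times(0,\infty]$ to the Poisson process with this mean measure. This is the Poisson limit theorem of Durrett and Resnick (1978, Theorem 3.1), after a piecewise linear change of time. The limit is $\{(s_i,\xi_i)\}$.

*Step 2: approximation of $L_k$.* Fix $\eta>0$. All bounds in this step are uniform over segments $I=[1,k]$ or $(k,n]$ with $|I|\ge\eta n$. Let $M_I=\max_IV_t$, and let $S_I$ be $S(k/n)$ or $S(1)-S(k/n)$, respectively. By Step 1, $M_I$ is of exact order $A_n$ in probability. Also $\sum_IV_t=-n\{S_I+o(1)\}$, since $E_jV_t=-1/(1+\phi_j)$.

For fixed $\delta>0$, the expected number of times with $|\epsilon_t|>\delta a_n$ is bounded. Since $U_t$ is independent of $\epsilon_t$,
$$\max\{|U_t|:\ |\epsilon_t|>\delta a_n\}=O_p(1).\tag{A.11}$$
For small $\delta$, with probability near one, every $I$ contains such innovations of both signs. So a multiplier admissible on $I$ at $\beta^0$ satisfies $|\nu|\le O_p(1)(a_n^{-1}+|\lambda|)$. Telescoping gives
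$$\theta'\sum_Ig_t(\beta^0)\le O_p(1)+|\lambda|O_p(a_n)-\lambda n\{S_I+o(1)\}.$$
For $\lambda\ge0$ this is at most $O_p(1)$. For $\lambda<0$, use admissibility at the time where $V_t=M_I$. By (A.10), at that time $|e_t|\le M_I/\log n=o_p(a_n)$. Hence
$$|\lambda|M_I\le1+|\nu e_t|\le1+o_p(1)(1+|\lambda|M_I).$$
By (A.1),
$$\ell_I(\beta^0)\le n\{S_I+o_p(1)\}/M_I.\tag{A.12}$$

For the reverse bound, let $\eta n\le k\le(1-\eta)n$. By Theorem 1, $\tilde\beta_k\to\beta^0$ uniformly in probability. So, with probability tending to one, $U_te_t(\tilde\beta_k)\le V_t^+$ for all $t$. By (A.10), $\max_IV_t^+=\{1+o_p(1)\}M_I$. Take $\nu=0$ and $\lambda=-(1-\kappa)/\max_IV_t^+$ in (1), apply (A.2), and let $\kappa\to0$. Together with (A.12), this gives, uniformly in these $k$,
$$\frac{A_n}nL_k=\frac{S(k/n)}{\max_{t\le k}V_t/A_n}+\frac{S(1)-S(k/n)}{\max_{t>k}V_t/A_n}+o_p(1).\tag{A.13}$$

*Step 3: the ends of the sample.* Apply Lemma 5 to $J_i=[1,2^{-i}n]$ and $x_i=2^{-i/\alpha}A_n/i$, for all $i\ge i_0$ with $2^{-i}n\ge\sqrt n/2$. Here $q$ is of exact order $i^\alpha$. All the events $E\setminus E'$ hold with probability at least $1-C\sum_{i\ge i_0}e^{-ci^\alpha}-o(1)$.

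The maximal ergodic inequality gives $\max_kk^{-1}\sum_{t=1}^k|Y_t|^2=O_p(1)$. By (A.5), uniformly over these $i$ and $2^{-i}n\le k\le2^{1-i}n$,
$$\frac{A_n}n\ell_{[1,k]}(\beta^0)\le o_p(1)+O_p(1)\,i\,2^{-i(1-1/\alpha)}.$$
Apply (A.12) to the other segment. For every $\delta>0$ we obtain
$$\lim_{\eta\to0}\limsup_nP\Big(\max_{2\lfloor\sqrt n\rfloor\le k\le\eta n}\frac{A_n}nL_k>\frac{S(1)}{\max_{t>\eta n}V_t/A_n}+\delta\Big)=0.\tag{A.14}$$
The right end is treated in the same way.

*Step 4: the maximizer.* Order the Poisson points so that $\xi_0>\xi_1>\cdots$. The $s_i$ are then i.i.d. with a density, and independent of the heights. We have
$$\Psi(s)-\frac{S(1)}{\xi_0}=\begin{cases}S(s)\,\{1/\max_{s_i\le s}\xi_i-1/\xi_0\},&s<s_0,\\ \{S(1)-S(s)\}\{1/\max_{s_i>s}\xi_i-1/\xi_0\},&s\ge s_0.\end{cases}$$
This difference is positive. It tends to zero as $s\to0$ by the Borel–Cantelli lemma, since
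$$P\Big(\max_{s_i\le2^{-l}}\xi_i<2^{-l/\alpha}/l\Big)\le e^{-cl^\alpha}.$$
The same holds as $s\to1$. On compact subsets of $(0,1)$ it has finitely many jumps, and it is strictly monotone between them.

Its supremum is therefore a one-sided limit at some $s_i$. Such a limit equals $S(s_i)$ or $S(1)-S(s_i)$, multiplied by $1/\xi_l-1/\xi_0$ for some $l\geq1$. Values of this form with different $i$ are almost surely distinct. Hence $T$ is unique. It is one of the $s_i$, so its law has no atoms.

Fix $s\in(0,1)$. By (A.13) and Step 1, the maxima of $A_nL_k/n$ over $k/n\in[\eta,s]$ and over $k/n\in(s,1-\eta]$ converge jointly to the corresponding suprema of $\Psi$. By (A.14) and $\sup\Psi>S(1)/\xi_0$, the two ends can be ignored as $\eta\to0$. The suprema of $\Psi$ on the two sides of $s$ are almost surely different. Thus $P(\hat k/n\le s)\to P(T\le s)$.

If $\phi_1=\phi_2$, then $S$ is linear and the intensity is constant in $s$. All parameters other than $\alpha$ then change $\Psi$ only by a constant factor.

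*Part (iii).* Changing the sign of the data if necessary, assume $m_1>m_2$. Fix $\tau<\tau_1<\tau_2<1$ and put $k_1=\lfloor\tau_2n\rfloor$. Consider the event on which

- $|Y_t|\le C_0a_n$ for $1\le t\le k_0$;
- $\epsilon_t\ge-a_n$ on $(k_0,k_1]$, and $\epsilon_t>Qa_n$ for some $t\in(\tau_1n,k_1]$;
- $\epsilon_t\le a_n$ on $(k_1,n]$.

For a fixed large $C_0$ and every $Q$, its probability is bounded away from zero. We work on this event, discarding events of probability $o(1)$.

We first bound $L_{k_1}$ from below. For every $\beta$ in the compact set, the average of $e_t(\beta)$ over $[1,k_1]$ exceeds that over $(k_1,n]$ by at least $2c$. So either the first average is at least $c$, or the second is at most $-c$. On the corresponding segment take $\nu=c'/a_n$ or $\nu=-c'/a_n$, respectively, and take $\lambda=\nu^2(\phi_2-\phi)$.

For small $c'$ we have $|\theta'g_t|\le1/2$ when $t\le k_0$. For $t>k_0$ in the segment, put $y=(\phi_2-\phi)'U_t$ and $z=\epsilon_t+\mu_2-\mu$. By (A.3) and $A_n=o(a_n^2)$,
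$$\theta'g_t=(\nu y+\nu^2y^2)+\nu z+\nu^2yz\ge-\tfrac14-c'-o_p(1).$$
Thus (A.2) gives $L_{k_1}\ge cn/a_n$, with $c$ independent of $Q$.

Now let $\eta_n\to0$, $|k-k_0|\le\eta_nn$ and $\beta=\beta_1$. By Lemma 5, a multiplier admissible on either segment has $\lambda=O_p(1/A_n)$; for $p=0$ there is no $\lambda$. By (A.11), at the times with $|\epsilon_t|>\delta a_n$,
$$\theta'g_t=\nu\{\epsilon_t+O_p(1)\}+o_p(1).$$
Hence $\nu=O_p(1/a_n)$ on both segments, and $\nu\ge-2/(Qa_n)$ on the second. Also $\sum_{t=1}^kg_t(\beta_1)=o(n)$, while $n^{-1}\sum_{t>k}e_t(\beta_1)$ has a negative limit. By (A.1),
$$L_k\le\{C/Q+o_p(1)\}\,n/a_n$$
uniformly in these $k$. For large $Q$ this is less than $L_{k_1}$. So $P(|\hat k-k_0|\le\eta_nn)$ cannot tend to one for any $\eta_n\to0$.

For $p=0$, $\ell_I(\mu)$ is convex and vanishes at the mean of the segment. The infimum over $\mu$ can therefore be taken between the two segment means. For the values of $k$ used above these lie in a fixed compact set, so no restriction is needed. ∎

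**Proof of Theorem 4.** Let $\Pi_j(\beta,\theta)=E_j\rho\{\theta'g_t(\beta)\}$. It is finite because $\rho$ is Lipschitz. It is strictly concave in $\theta$, because $P\{v'g_t(\beta)\ne0\}>0$ for $v\neq0$. Let $\theta_j(\beta)$ be its unique maximizer on the unit ball, and let $\pi_j(\beta)$ be the maximum. Averages of $\rho\{\theta'g_t(\beta)\}$ over $(k_0-l,k_0]$ and $(k_0,k_0+l]$ converge almost surely to $\Pi_1$ and $\Pi_2$, uniformly on compact sets. Fix such a sample point.

If $D=\beta_1-\beta$ has $|D|\ge R$, take $v=D/|D|$ and $\theta=Rv/|D|$. This gives
$$\mathcal L^\rho_{k_0}(\beta)\ge\sum_{t=1}^{k_0}\rho\{R(v'W_t)^2-|W_t\epsilon_t|\}.$$
The mean of the summand tends to infinity with $R$, uniformly in $|v|=1$, by monotone convergence and compactness. Since $L^\rho_{k_0}=O(n)$, any $\beta^{(n)}$ with $\mathcal L^\rho_{k_0}(\beta^{(n)})\le L^\rho_{k_0}+1$ is bounded. Its limit points $\beta^*$ minimize $\tau\pi_1+(1-\tau)\pi_2$ over $\mathbb R^{p+1}$.

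Write $\theta_j=\theta_j(\beta^*)$. The maximizers are unique, so the envelope theorem gives
$$\tau E_1\{\rho'(\theta_1'g_t)W_tW_t'\}\theta_1+(1-\tau)E_2\{\rho'(\theta_2'g_t)W_tW_t'\}\theta_2=0 .$$
Both matrices are positive definite. If $\theta_1=\theta_2$, both multipliers would vanish. Then $E_jg_t(\beta^*)=0$ for both $j$, and so $\beta_1=\beta^*=\beta_2$. Thus $\theta_1\ne\theta_2$.

Suppose that $k=\hat k^\rho$ satisfies $k-k_0\to\infty$, $k/n\to s$ and $\beta^{(n)}\to\beta^*$ along a subsequence. If $s>\tau$, then, with all functions evaluated at $\beta^*$,
$$\limsup L_k^\rho/n\le\max_{|\theta|\le1}\{\tau\Pi_1+(s-\tau)\Pi_2\}+(1-s)\pi_2<\tau\pi_1+(1-\tau)\pi_2=\lim L^\rho_{k_0}/n .$$
If $s=\tau$, the maximizing multipliers $\theta_{1k}$ and $\theta_{2k}$ at $\beta^{(n)}$ tend to $\theta_1$ and $\theta_2$. Using them for the split at $k_0$ gives
$$\begin{aligned}L_k^\rho-L_{k_0}^\rho&\le1+\sum_{k_0<t\le k}\{\rho(\theta_{1k}'g_t)-\rho(\theta_{2k}'g_t)\}\\&=1+(k-k_0)\{\Pi_2(\beta^*,\theta_1)-\pi_2(\beta^*)+o(1)\}\to-\infty .\end{aligned}$$
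Both cases contradict the definition of $\hat k^\rho$. The case $k-k_0\to-\infty$ is symmetric. So $\hat k^\rho-k_0$ is almost surely bounded in our realization, and hence it is $O_p(1)$. ∎

## References

Akashi, F., Dette, H. and Liu, Y. (2018). Change-point detection in autoregressive models with no moment assumptions. *J. Time Ser. Anal.* 39, 763–786.

Bai, J. (1997). Estimation of a change point in multiple regression models. *Rev. Econ. Stat.* 79, 551–563.

Baragona, R., Battaglia, F. and Cucina, D. (2013). Empirical likelihood for break detection in time series. *Electron. J. Stat.* 7, 3089–3123.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 25–46.

Chuang, C.-S. and Chan, N. H. (2002). Empirical likelihood for autoregressive models, with applications to unstable time series. *Statist. Sinica* 12, 387–407.

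Ciuperca, G. and Salloum, Z. (2015). Empirical likelihood test in a posteriori change-point nonlinear model. *Metrika* 78, 919–952.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis.* Wiley.

Davis, R. A., Huang, D. and Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. *Ann. Statist.* 23, 282–304.

Davis, R. A. and Resnick, S. I. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14, 533–558.

Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.* 6, 829–846.

Fisher, L. (1969). Limiting sets and convex hulls of samples from product measures. *Ann. Math. Statist.* 40, 1824–1832.

Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

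Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* 57, 1–17.

Liu, Y., Zou, C. and Zhang, R. (2008). Empirical likelihood ratio test for a change-point in linear regression model. *Comm. Statist. Theory Methods* 37, 2551–2563.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

Owen, A. B. (2001). *Empirical Likelihood.* Chapman and Hall/CRC.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Perron, P. (1990). Testing for a unit root in a time series with a changing mean. *J. Bus. Econom. Statist.* 8, 153–162.

Piyadi Gamage, R. D. and Ning, W. (2017). Empirical likelihood for change point detection in autoregressive models. arXiv:1711.09533.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes.* Springer.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* 35, 634–672.

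Shen, G. (2013). On empirical likelihood inference of a change-point. *Statist. Probab. Lett.* 83, 1662–1668.

Zou, C., Liu, Y., Qin, P. and Wang, Z. (2007). Empirical likelihood ratio test for the change-point problem. *Statist. Probab. Lett.* 77, 374–382.
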